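# $\ell_p$-norm Verification of Ensemble Decision Stumps Stays Hard on Small Grids When $p$ Is Not an Integer

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang, Chen, Boning and Hsieh (2020) proved that complete $\ell_p$-norm robustness verification of ensemble decision stumps is NP-hard for $0<p<\infty$. Their reduction from Knapsack stores long numbers in the split thresholds, so it does not apply to quantized features. We study the problem when the thresholds and the test point lie on a grid $\{0,\dots,M\}$. For every rational $p>0$ that is not an integer, we prove that verification remains NP-hard with $d$ features, two stumps per feature and $M=O(d^6)$. Hence, for rational $p$ and unless P = NP, verification in time polynomial in $M$ and the input length is possible exactly when $p$ is an integer. The proof rests on a polynomial-time construction of $n$ integers of size $O(n^6)$ whose $p$-th powers have subset sums at least $2^{-2n^2}$ apart. We also bound the dependence on $M$ for all real $p$. Unless $k$-Clique has $n^{o(k)}$-time algorithms, the optimal exponent of $M$ is $\Theta(p)$ for integer $p$ and infinite for every other $p$.

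## 1 Introduction

Tree-based classifiers, like neural networks, can change their prediction under a small perturbation of the input (Kantchelian et al., 2016; Chen et al., 2019). A complete verifier decides whether this can happen within a given distance of a test point. For ensemble decision stumps, Andriushchenko and Hein (2019) gave a polynomial-time verifier for the $\ell_\infty$ norm. Wang et al. (2020) gave one for $\ell_0$, and their main theorem shows that the problem is NP-hard for every $p\in(0,\infty)$.

Their proof turns a Knapsack item of weight $w$ into a threshold at distance $w^{1/p}$ from the test point. Knapsack is easy when the weights are small, so the thresholds must carry many bits. Real thresholds often carry few: pixels take 256 values, and counts and ordinal features take few values too. For $p=1$ or $p=2$, such a grid removes the hardness, because the Knapsack dynamic program becomes exact. In this paper we show that this depends on $p$ being an integer. Our contributions are as follows.

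- We prove NP-hardness with **integer thresholds of $O(\log d)$ bits** for every rational non-integer $p>0$, such as $1/2$ or $3/2$ (Theorem 1). The reduction is deterministic and many-one. Unless P = NP, these are exactly the rational exponents for which the theorem of Wang et al. can be strengthened in this way.
- We construct polynomially bounded integers whose $p$-th powers satisfy a singly exponential separation bound (Theorem 2). The standard bound for sums of radicals is doubly exponential, which is too weak for a polynomial reduction.
- For every real $p>0$, we bound the best possible exponent of the grid size by a reduction from clique detection (Theorem 3).

Table 1 summarizes the results.

| Exponent | Unrestricted thresholds (Wang et al., 2020) | Thresholds in $\{0,\dots,M\}$ |
|---|---|---|
| $p\in\{1,2,3,\dots\}$ | NP-hard | $O(dTM^p)$ operations; **exponent of $M$ at least $c^*p$** (Sec. 4) |
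| $p$ rational, not an integer | NP-hard | **NP-hard for $M=O(d^6)$** (Sec. 3) |
| $p$ irrational | NP-hard | **Not polynomial in $M$ unless $c^*=0$** (Sec. 4) |

*Table 1. Complete verification of $T$ stumps on $d$ features. Bold entries are new. The clique exponent $c^*$ is defined in Section 4.*

Section 2 defines the problem and reviews earlier work. Section 3 proves the main theorem, and Section 4 treats general real $p$.

## 2 Background and Related Work

**Background.** A stump on feature $j$ with threshold $\eta$ returns one leaf value if $x_j<\eta$ and another if $x_j\ge\eta$. An ensemble $F:\mathbb R^d\to\mathbb R$ is a sum of $T$ stumps. It predicts $+1$ if $F(x)>0$ and $-1$ otherwise. We assume that every feature is used, so $d\le T$. The exponent $p\in(0,\infty)$ is fixed, and $\|x\|_p=(\sum_j|x_j|^p)^{1/p}$.

**Definition 1 (Grid Verification Problem).** An instance $I$ consists of an integer $M\geq 1$, a stump ensemble $F$ with thresholds in $\{0,\dots,M\}$ and rational leaf values, a point $x\in\{0,\dots,M\}^d$, and a rational radius $\epsilon\ge0$. The question is whether there is an *adversarial example*: a point $x'\in\mathbb R^d$ with $\|x'-x\|_p\le\epsilon$ whose predicted class differs from that of $x$.

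All numbers are written in binary, and $|I|$ is the input length. NP-hardness of this question is the same as coNP-hardness of robustness. For non-integer $p$ we make no claim of membership in NP, since checking a witness involves comparing sums of radicals.

**Robustness verification.** Besides their hardness theorem, Wang et al. (2020) gave a sound but incomplete dynamic program for stumps. Calzavara et al. (2024) studied boosted trees with widely separated thresholds. For integer $p$ they proved NP-hardness from Subset Sum and gave a pseudo-polynomial verifier. Ari and Hildebrand (2026) found the same pattern, weak NP-completeness for integer $p\geq 2$, for maximizing a linear function over the integer points of an $\ell_p$ ball. Closest in spirit to our theorem is Wojtczak (2018), who proved that Knapsack is strongly NP-hard when the data are fractions. That hardness comes from having many different denominators, so those numbers do not lie on a common small grid.

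**Sums of radicals.** The usual lower bound on a nonzero integer combination of $n$ square roots is doubly exponentially small in $n$ (Burnikel et al., 2000; see also Aymone et al., 2026). Eisenbrand et al. (2024) proved a singly exponential bound, with a non-explicit factor depending on the radicands. Kayal and Saha (2012) obtained strong bounds for a special class of large radicands. Cheng et al. (2009) used lattice reduction to certify separation bounds, with an exponential bound on the running time. Balaji and Datta (2023) showed that sums of square roots of small integers can be compared with polynomial advice. We do not improve the bound for arbitrary radicands. Our reduction is free to choose its radicands, and we show how to choose small ones.

## 3 $\ell_p$-norm Robustness Verification of Stumps on a Small Grid

**Summary of our results.** This section proves the following theorem.

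**Theorem 1.** *Let $p>0$ be rational and not an integer. The Grid Verification Problem is NP-hard under deterministic many-one reductions, even when $x=0$, every feature has two stumps, and $M=O(d^6)$.*

We first show that a verifier can test whether a sum of $p$-th powers is close to a target (Section 3.1). We then construct small integers for which "close" forces equality of all coefficients (Section 3.2). A single radius constraint can then express the whole system of equations of an exact cover problem (Section 3.3). Implied constants may depend on $p$.

### 3.1 From sums of powers to stumps

Given nonempty finite sets $A_1,\dots,A_d$, called *lists*, a *selection* is a vector $u\in A_1\times\dots\times A_d$. The next lemma is a multiple-choice form of the Knapsack encoding of Wang et al. (2020), with values approximately equal to weights.

**Lemma 1.** *Let $A_1,\dots,A_d\subseteq\{0,\dots,M\}$ be lists, at least one of which omits $0$. Let $\tau\ge0$ be real and $\gamma\in(0,1]$ rational. There is an instance of grid verification with $x=0$ and $|A_f|$ stumps on feature $f$ such that:*

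1. *if some selection satisfies $|\sum_f u_f^p-\tau|\le\gamma$, there is an adversarial example;*
2. *if there is an adversarial example, some selection satisfies $|\sum_f u_f^p-\tau|\le5\gamma$.*

*If $p$ and $\tau$ can be approximated to any number of bits in polynomial time, the instance can be built in time polynomial in $\sum_f|A_f|$, $\log M$, $\log(2+\tau)$ and the length of $\gamma$.*

*Proof.* Choose rationals $v(u)$ for all list entries $u$, and rationals $\theta$ and $\epsilon>0$, with
$$|v(u)-u^p|\le\gamma/d,\qquad \tau-4\gamma\le\theta\le\tau-3\gamma,\qquad \tau+\gamma\le\epsilon^p\le\tau+2\gamma .$$
They can be computed within the stated time. Put $W=d\max_u|v(u)|+|\theta|+1$. Define $g_f(\xi)=-W$ for $\xi<\min A_f$. Otherwise let $g_f(\xi)=v(u)$, where $u$ is the largest element of $A_f$ with $u\le\xi$. Each $g_f$ is a sum of $|A_f|$ stumps with thresholds in $A_f$. Set
$$F(x')=\theta-\sum_f g_f(x'_f),$$
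absorbing $\theta$ into the leaves of one stump. If $x'_f<\min A_f$ for some $f$, then $F(x')>0$. In particular $F(0)>0$.

A selection as in (1) has $\|u\|_p\le\epsilon$ and $\sum_f v(u_f)\ge\tau-2\gamma>\theta$. So it is an adversarial example.

Conversely, suppose $\|x'\|_p\le\epsilon$ and $F(x')\le0$. Then every $A_f$ has a largest element $u_f\le x'_f$. This selection satisfies $\sum_f u_f^p\le\epsilon^p\le\tau+2\gamma$ and $\sum_f u_f^p\ge\theta-\gamma\ge\tau-5\gamma$. ∎

### 3.2 Small integers with separated powers

In this subsection and the next, $p>0$ is rational and not an integer. Fix an integer $b\ge2$ such that
$$\lambda:=b^p\ \text{ is an integer and }\ \lambda\ge3 .$$
For example, take $b=3^s$, where $s$ is the denominator of $p$. Write $\langle y\rangle$ for the distance from $y$ to the nearest integer.

A classical argument with finite differences shows that the numbers $1^p,2^p,3^p,\dots$ cannot all be integers. We need a version that allows an exponentially large multiplier and an inverse polynomial error. Finite differences of high order amplify the error too much. We replace them by Prouhet–Tarry–Escott combinations, which exist by the usual pigeonhole argument.

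**Lemma 2.** *For every sufficiently large integer $H$ and every real $t\in[1,2^H]$, there is an integer $q$ with $1\le q\le6bH^3$ and $\langle tq^p\rangle>1/(2H^3)$.*

*Proof.* Let $L=H^3$. Suppose that for every $1\le q\le6bL$ there is an integer $m(q)$ with $|m(q)-tq^p|\le1/(2L)$.

*Step 1: $m$ satisfies a short recurrence.* To each set $S\subseteq\{0,\dots,L-1\}$ assign the vector $(\sum_{i\in S}i^j)_{0\le j<H}$. There are at most $(L^H+1)^H=2^{O(H^2\log H)}<2^L$ such vectors, so two sets share one. Subtract their indicator vectors and shift the indices. This gives $c_0,\dots,c_\ell\in\{-1,0,1\}$, with $1\le\ell<L$ and $c_0c_\ell\ne0$, such that $\sum_i c_iP(i)=0$ for every polynomial $P$ of degree less than $H$.

For large $H$ we have $H>p$ and $|\binom pH|\le1$. Let $z\ge4L$. By Taylor's theorem, on $0\le i<L$ the function $(z+i)^p$ differs from a polynomial in $i$ of degree less than $H$ by at most $z^{p-H}L^H\le(4L)^p4^{-H}$. Therefore
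$$t\,\Big|\sum_i c_i(z+i)^p\Big|\le L(4L)^p\,2^{-H}<\tfrac12 .$$
Replacing each $t(z+i)^p$ by $m(z+i)$ changes the sum by at most $1/2$ and makes it an integer. So
$$\sum_{i=0}^{\ell}c_i\,m(z+i)=0\qquad(4L\le z\le6bL-\ell).$$
Let $\mu:\mathbb Z\to\mathbb C$ be the solution of this recurrence that agrees with $m$ on $[4L,6bL]$. It has a unique representation
$$\mu(z)=\sum_{\alpha\in\Omega}P_\alpha(z)\alpha^z,$$
where $\Omega$ is a finite set of nonzero complex numbers and the $P_\alpha$ are nonzero polynomials. Moreover $\sum_\alpha(1+\deg P_\alpha)\le\ell$. Since $t\ge1$, we have $\mu(4L)\ge1$.

*Step 2: $\mu$ has an exact scaling law.* For $4L\le z\le6L$, the identity $(bz)^p=\lambda z^p$ gives
$$|m(bz)-\lambda m(z)|\le(1+\lambda)/(2L)<1 .$$
Thus the sequence $\mu(bz)-\lambda\mu(z)$ vanishes at $2L+1$ consecutive integers. It satisfies a linear recurrence of order at most $2\ell$, whose characteristic roots are among the nonzero numbers $\alpha$ and $\alpha^b$. Hence
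$$\mu(bz)=\lambda\mu(z)\qquad\text{for all }z\in\mathbb Z. \tag{1}$$

*Step 3: the scaling law is impossible.* By (1) and uniqueness of the representation, $\Omega\subseteq\{\alpha^b:\alpha\in\Omega\}$. Since $\Omega$ is finite, the map $\alpha\mapsto\alpha^b$ permutes it. So every $\alpha\in\Omega$ is a root of unity. Consequently $\mu$ is a polynomial on each residue class modulo some positive integer.

By (1), the points $z_j=4Lb^j$ satisfy $\mu(z_j)=Cz_j^p$, where $C=\mu(4L)/(4L)^p\ne0$. Infinitely many of them lie in one residue class. Some polynomial therefore agrees with $Cz^p$ on an unbounded set. Its degree must be $p$, which is not an integer. ∎

We combine this with the simultaneous approximation algorithm of Lenstra, Lenstra and Lovász (1982, Proposition 1.39). Given rationals $\alpha_1,\dots,\alpha_k$ and $\rho\in(0,1)$, it finds in polynomial time an integer $t$ with
$$1\le t\le2^{k(k+1)/4}\rho^{-k}\qquad\text{and}\qquad\langle t\alpha_j\rangle\le\rho\ \text{ for all }j. \tag{2}$$

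**Theorem 2.** *Fix a rational non-integer $p>0$ and an integer $K\ge1$. For all sufficiently large $n$, one can compute in deterministic time $n^{O(1)}$ positive integers $q_1,\dots,q_n\le6bn^6$ such that*
$$\Big|\sum_{i=1}^n c_iq_i^p\Big|\ge2^{-2n^2}\qquad\text{for every nonzero }c\in\{-K,\dots,K\}^n .$$

*Proof.* Put $H=n^2$, $\delta=1/(2H^3)$ and $\rho=\delta/(8nK\cdot K!)$. For $i=1,\dots,n$ in turn, we compute positive integers $t_i$ and $q_i$ with
$$K!\,t_i\le2^H,\qquad\langle t_iq_j^p\rangle\le2\rho\ \ (j<i),\qquad\langle K!\,t_iq_i^p\rangle\ge\delta/2. \tag{3}$$

Take $t_1=1$. For $i>1$, obtain $t_i$ by applying (2) to rationals within $\rho2^{-H}$ of $q_1^p,\dots,q_{i-1}^p$. Then $K!\,t_i\le2^{n^2/4+O(n\log n)}\le2^H$, and the second condition in (3) follows.

Next compute $\langle K!\,t_iq^p\rangle$ to within $\delta/4$ for every $1\le q\le6bH^3$. Let $q_i$ maximize the computed value. By Lemma 2 with $t=K!\,t_i$, some true value exceeds $\delta$. So the true value at $q_i$ is at least $\delta/2$. All these steps take polynomial time.

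Now let $c\ne0$, and let $i$ be the largest index with $c_i\ne0$. Since $K!/c_i$ is an integer of absolute value at most $K!$, (3) gives $\langle c_it_iq_i^p\rangle\ge\delta/(2K!)$. The earlier terms satisfy
$$\Big\langle\sum_{j<i}c_jt_iq_j^p\Big\rangle\le2nK\rho=\frac{\delta}{4K!}.$$
Hence $t_i\sum_jc_jq_j^p$ is at distance at least $\delta/(4K!)$ from every integer, and in particular from $0$. Thus
$$\Big|\sum_jc_jq_j^p\Big|\ge\frac{\delta}{4K!\,t_i}\ge\frac{2^{-n^2}}{8n^6}\ge2^{-2n^2}.\qquad∎$$

The $q_i$ are distinct, since otherwise some $q_i^p-q_j^p$ would vanish.

### 3.3 Ensemble decision stumps

*Proof of Theorem 1.* An instance of Exact Cover by 3-Sets is a finite set $X$ and a family $\mathcal S$ of 3-element subsets. It asks whether some subfamily partitions $X$. The problem is NP-complete even if each element lies in at most three sets (Garey and Johnson, 1979, problem SP2). We may assume that every element lies in some set, and that $n=|X|+|\mathcal S|$ is large.

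Apply Theorem 2 with $K=\lambda$. This gives an integer $q_e$ for each $e\in X$ and an integer $q_S$ for each $S\in\mathcal S$. For each $S\in\mathcal S$ create

- one *switch* list $\{0,\,bq_S\}$;
- three *incidence* lists $\{q_S,\,q_e\}$, one for each $e\in S$;
- $\lambda-3$ *filler* lists $\{0,\,q_S\}$.

There are $d=(\lambda+1)|\mathcal S|\ge n$ lists, and all entries are at most $M=6b^2n^6=O(d^6)$. Set
$$\tau=\lambda\sum_{S\in\mathcal S}q_S^p+\sum_{e\in X}q_e^p .$$

Since $(bq_S)^p=\lambda q_S^p$, every selection satisfies
$$\sum_fu_f^p=\sum_S\ell_Sq_S^p+\sum_e\ell_eq_e^p .$$
Here $\ell_e\in[0,3]$ counts the incidence lists that select $q_e$. The load $\ell_S\in[0,2\lambda]$ counts the incidence and filler lists that select $q_S$, plus $\lambda$ if the switch of $S$ is *on*, that is, selects $bq_S$. Call the selection *balanced* if $\ell_S=\lambda$ for all $S$ and $\ell_e=1$ for all $e$. A balanced selection has $\sum_fu_f^p=\tau$. By Theorem 2, every other selection has $|\sum_fu_f^p-\tau|\ge2^{-2n^2}$.

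There are exactly two ways to have $\ell_S=\lambda$:

- The switch is on, the fillers select $0$, and all three incidence lists select their elements.
- The switch is off, and all $\lambda$ other lists of $S$ select $q_S$.

When this holds for every $S$, the load $\ell_e$ is the number of sets containing $e$ whose switch is on. So a balanced selection exists if and only if an exact cover exists.

Apply Lemma 1 with $\gamma=2^{-2n^2}/6$. In polynomial time we obtain an ensemble with two stumps per feature. It has an adversarial example if and only if there is an exact cover. ∎

**Remarks.** The proof uses only that $p$ is not an integer and that $b^p$ is an integer for some integer $b\ge2$. It therefore also covers exponents such as $\log_23$.

The hardness also holds for a search problem whose input has no radius. The thresholds cut $\mathbb R^d$ into boxes on which $F$ is constant. In our instances, the $p$-th power of the distance to the nearest misclassified box is at most $\tau$ if an exact cover exists, and at least $\tau+\gamma$ otherwise. These cases can be told apart numerically in polynomial time. So finding a nearest misclassified box is NP-hard.

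### 3.4 The leaf values cannot also be small

The leaf values and the radius in Theorem 1 have $O(d^2)$ bits. The next proposition shows that the search problem cannot be NP-hard when both the grid and the leaf values are polynomially bounded integers, unless NP $\subseteq$ P/poly. The advice it uses is that of Balaji and Datta (2023).

**Proposition 1.** *Fix any real $p>0$, and suppose that the leaf values are integers in $[-W,W]$. Given $\mathrm{poly}(d,M)$ bits of advice depending only on $p$, $d$ and $M$, a nearest misclassified box can be found in time $\mathrm{poly}(T,M,W)$.*

*Proof.* For each $c\in\{-d,\dots,d\}^M$, impose on $\omega\in\mathbb R^M$ the condition $c\cdot\omega\ge1$, $c\cdot\omega=0$ or $c\cdot\omega\le-1$, according to the sign of $\sum_qc_qq^p$. A large multiple of $(q^p)_{q\le M}$ satisfies all these conditions. By Cramer's rule the system has a rational solution with $\mathrm{poly}(M,\log d)$ bits. This solution is the advice.

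Charge $\omega_q$ for a coordinate at distance $q$, with $\omega_0=0$. The total charge orders the boxes exactly as their distance from $x$ does. A dynamic program over the features finds the cheapest box for each score in $[-TW,TW]$. ∎

## 4 The Exponent of the Grid Size for General $p$

For real $p>0$, let $\kappa(p)$ be the infimum of all $\kappa\ge0$ such that grid verification has a deterministic algorithm with running time $M^\kappa|I|^{O(1)}$. If there is no such $\kappa$, put $\kappa(p)=\infty$.

We compare $\kappa(p)$ with the cost of finding cliques. A $k$-clique in an $h$-uniform hypergraph is a set of $k$ vertices all of whose $h$-subsets are edges. Let $c_h$ be the infimum of all $c>0$ such that, for every sufficiently large $k$, $k$-cliques in $n$-vertex $h$-uniform hypergraphs can be detected in time $O(n^{ck})$. Put
$$c^*=\sup_{h\ge2}c_h\in[0,1].$$
If $c^*=0$, then $k$-Clique in ordinary graphs has $n^{o(k)}$-time algorithms, and we know of no such algorithms. We state the bound in terms of $c^*$ and do not assume the Exponential Time Hypothesis, because refutations of that hypothesis have been announced (see Alman et al., 2026).

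**Theorem 3.** *Let $p>0$ be real.*

1. *If $p$ is an integer, grid verification can be solved with $O(dTM^p)$ arithmetic operations, and $c^*p\le\kappa(p)\le p$.*
2. *If $p$ is not an integer, then $\kappa(p)=\infty$ unless $c^*=0$.*

The upper bound is the standard Knapsack dynamic program. Together with Theorem 1, it gives the dichotomy for rational $p$ stated in the abstract. Both lower bounds come from the following lemma, which is proved in Appendix A.

**Lemma 3.** *Fix an integer $h\ge2$, a real $\zeta\in(0,1)$ and a finite nonempty set $J$ of positive integers. Let $r=\max J$, and let $\sigma$ be the sum of the elements of $J$ that exceed $r/2$. For every sufficiently large $k$ there are a constant $d$ and an algorithm as follows. Given an $h$-uniform hypergraph with $n$ vertices, $n$ large, and at least one edge, it computes in time $n^{h+\zeta k+o(1)}$*

- *an integer $U\le n^{(1+\zeta)k/\sigma}$ and lists $A_1,\dots,A_d\subseteq\{1,\dots,U\}$ of total size $O(n^h)$;*
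- *a set $\mathcal T\subseteq\mathbb Z_{\ge0}^J$ of at most $n^{\zeta k}$ targets.*

*The hypergraph has a $k$-clique if and only if some selection satisfies $(\sum_fu_f^j)_{j\in J}\in\mathcal T$.*

When using the lemma we discard every target $(\tau_j)_{j\in J}$ with some $\tau_j>dU^j$, since no selection attains it.

### 4.1 Integer exponents

*Proof of Theorem 3(1).* The thresholds on feature $j$ cut the line into intervals. The distance from $x_j$ to each interval is an integer in $[0,M]$. It is attained unless the interval lies entirely to the left of $x_j$. Define the cost of a box as the sum of the $p$-th powers of these distances, which is an integer in $[0,dM^p]$. The box meets the $\epsilon$-ball exactly when its cost is less than $\epsilon^p$, or equals $\epsilon^p$ with all distances attained.

Process the features in order. For each partial cost, and each value of a flag recording whether all distances so far are attained, store the least and greatest partial score. There are at most $T+d$ intervals in total. So this takes $O(dTM^p)$ operations on numbers of polynomial length, and it decides the instance.

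For the lower bound, suppose that a verifier runs in time $M^\kappa|I|^{O(1)}$. Apply Lemma 3 with $J=\{p\}$, so that $\sigma=p$. For each target, apply Lemma 1 with $M=U$ and $\gamma=1/6$. All sums are integers, so the verifier decides whether that target is attained. The total time is
$$n^{\zeta k+(1+\zeta)\kappa k/p+O(h)},$$
where the constant in $O(h)$ does not depend on $k$. Taking $k$ large and then $\zeta$ small gives $c_h\le\kappa/p$ for every $h$. ∎

### 4.2 Non-integer exponents

When $p$ is not an integer, no coefficient in the binomial series of $(N+u)^p$ vanishes. One radius constraint can then test any fixed number of power sums at once.

*Proof of Theorem 3(2).* Suppose that a verifier runs in time $M^\kappa|I|^{O(1)}$.

First, the verifier lets us approximate $p$ in polynomial time, so no computability assumption on $p$ is needed. The ensemble $\frac32-\mathbf 1[x_1\ge1]-\mathbf 1[x_2\ge1]$ has an adversarial example at $x=0$ exactly when $\epsilon\ge2^{1/p}$. Binary search gives $2^{1/p}$, and hence $p$, to any number of bits.

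Fix an integer $r>p$. Apply Lemma 3 with $J=\{1,\dots,r\}$, for which $\sigma\ge r(r+1)/4$. Put
$$\beta_j=\binom pj,\qquad\beta=\min_{0\le j\le r}|\beta_j|\in(0,1],\qquad\Gamma=\sup_{j\ge0}|\beta_j|<\infty .$$
Let $N=C_1U^{r+1}$ for an integer constant $C_1\ge20\Gamma d/\beta$. For a target $(\tau_1,\dots,\tau_r)$, set $\tau_j=0$ for $j>r$ and
$$\tau=N^p\Big(d+\sum_{j=1}^r\beta_j\tau_jN^{-j}\Big).$$
If a selection has power sums $s_j=\sum_fu_f^j$, then
$$\sum_f(N+u_f)^p-\tau=N^p\sum_{j\ge1}\beta_j(s_j-\tau_j)N^{-j}. \tag{4}$$
Both $s_j$ and $\tau_j$ lie in $[0,dU^j]$. So for $0\le i\le r$, the terms with $j>i$ in the last sum have total absolute value at most
$$2\Gamma d\,(U/N)^{i+1}\le\tfrac1{10}\beta N^{-i}.$$
The same estimate with $i=0$ shows that $\tau>0$.

If $s_j=\tau_j$ for all $j\le r$, then (4) is at most $\frac1{10}\beta N^{p-r}$ in absolute value. Otherwise let $i\le r$ be the first index where they differ. Then $|s_i-\tau_i|\ge1$, so (4) is at least $\frac9{10}\beta N^{p-i}\ge\frac9{10}\beta N^{p-r}$ in absolute value.

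Apply Lemma 1 to the shifted lists $N+A_f$, with a rational $\gamma$ of length $O(\log N)$ between $\frac1{10}\beta N^{p-r}$ and $\frac16\beta N^{p-r}$. The verifier then decides whether the target is attained. The grid size is
$$M=N+U=O(U^{r+1})=O(n^{8k/r}).$$
Trying all targets detects a $k$-clique in time $n^{\zeta k+8\kappa k/r+O(h)}$. Thus $c_h\le\zeta+8\kappa/r$. Since $\zeta$ can be arbitrarily small and $r$ arbitrarily large, $c_h=0$ for every $h$. ∎

## 5 Conclusion

Quantizing the features makes complete $\ell_p$ verification of ensemble stumps tractable when $p$ is an integer. For every other positive rational $p$, the problem stays NP-hard with thresholds of logarithmic length. These results concern exact verification and do not rule out approximating the robust radius. For general irrational $p$ our lower bound depends on the hardness of clique detection, and we leave NP-hardness on a polynomial grid open in that case.

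## Appendix A. Proof of Lemma 3

We check consistency between lists with Behrend's (1946) average-free encoding, as Abboud et al. (2019) did for Subset Sum. The additional difficulty is that taking a power creates cross terms. We steer all unwanted terms into a sparse set of digit positions, and let $\mathcal T$ enumerate the digits there. The sparse set is chosen at random, in the manner of the universal sets of Alon, Bukh and Sudakov (2009). NP-hardness of subset sum with several prescribed power sums was proved by Gandikota et al. (2016). Here we need much tighter control of the size of the numbers.

**Step 1: signal and noise.** Let $m$ be a large integer. In Steps 1 and 2, asymptotic notation refers to $m\to\infty$ with $h$ and $J$ fixed. Put
$$w=\lfloor\sqrt m\rfloor,\qquad C=r^2+1,\qquad m'=m+r+rwC^h=m+o(m).$$
A *slot* is a pair of integers $(j,z)$ with $j\in J$, $j>r/2$ and $rwC^h\le z\le jm$. It stands for digit $z$ of the $j$-th power sum. There are $\sigma m-o(m)$ slots.

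Let $S=((j_1,z_1),\dots,(j_g,z_g))$ be a tuple of distinct slots, with $1\le g\le h$. For $t\in\{1,\dots,w\}$ define
$$a_i=\lfloor z_i/j_i\rfloor-tC^i,\qquad e_i=z_i-(j_i-1)a_i,\qquad P_{S,t}(y;Z)=\sum_{i=1}^g\big(Z^{a_i}+y_iZ^{e_i}\big).$$
All $a_i$ and $e_i$ lie in $[0,m']$.

For $j\in J$, the multinomial expansion of $P_{S,t}^{\,j}$ has one term for each pair $\alpha,\beta\in\mathbb Z_{\ge0}^g$ with $\sum_i(\alpha_i+\beta_i)=j$. This term is a positive integer multiple of $y^\beta Z^E$, where
$$E=\sum_i(\alpha_ia_i+\beta_ie_i)=\sum_i\nu_ia_i+\sum_i\beta_iz_i,\qquad\nu_i=\alpha_i-(j_i-1)\beta_i .$$
So $E$ is an affine function of $t$ with slope $-\sum_i\nu_iC^i$. Since $|\nu_i|<C$, the slope is zero only when every $\nu_i$ is zero. In that case $j=\sum_ij_i\beta_i$. As $1\le j\le r$ and every $j_i$ exceeds $r/2$, exactly one $\beta_i$ equals $1$, the others are $0$, and $j=j_i$.

The terms of slope zero are therefore exactly the terms
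$$j_i\,y_i\,Z^{z_i}\quad\text{in}\quad P_{S,t}^{\,j_i}\qquad(i=1,\dots,g).$$
We call them *signal* terms, and we call all other terms *noise*. Over all $j\in J$ there are at most $G=r(2h)^r$ noise terms. Let $\mathcal E(S,t)\subseteq[0,rm']$ be the set of their exponents $E$.

**Step 2: confining the noise.** We claim that there is a set $R$ of $o(m)$ nonnegative integers such that every tuple $S$ has some $t$ with $\mathcal E(S,t)\subseteq R$.

Fix $S$. Each noise exponent is an injective function of $t$. So a given set $\mathcal E(S,t)$ meets $\mathcal E(S,t')$ for at most $G^2$ values of $t'$. Hence at least $w/(G^2+1)$ of these sets are pairwise disjoint.

Put each integer of $[0,rm']$ into $R$ independently with probability $m^{-1/(4G)}$. Each of the disjoint sets is contained in $R$ with probability at least $m^{-1/4}$, independently of the others. The probability that none of them is contained in $R$ is $\exp(-\Omega(m^{1/4}))$, and there are only $O(m^h)$ tuples $S$. By Markov's inequality, $|R|=O(m^{1-1/(4G)})$ with probability at least $1/2$. This proves the claim.

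Fix such an $R$. For each $S$ fix a suitable $t$, and write $P_S=P_{S,t}$. Let $R^+=R+\{0,\dots,r\}$, and call a slot $(j,z)$ *free* if $z\notin R^+$. There are $\sigma m-o(m)$ free slots.

Now take $m=\lceil(1+\zeta/2)k/\sigma\rceil$. For sufficiently large $k$ there are at least $k$ free slots, and
$$m'+1\le(1+3\zeta/4)k/\sigma,\qquad|J|\,|R^+|\le\zeta k/2. \tag{5}$$
Choose $k$ free slots and fix an order on them. All choices so far are independent of the input hypergraph. From now on $k$ is fixed and $n\to\infty$.

**Step 3: encoding vertices.** Put $D=\binom{k-1}{h-1}$, $\ell=\lceil\sqrt{\log_2n}\rceil$ and $Q=D2^\ell$. Identify the vertices with distinct vectors $v\in\{0,\dots,2^\ell-1\}^\ell$, and define
$$\phi(v)=\sum_{i=1}^\ell v_iQ^{i-1}+\|v\|_2^2\,Q^\ell .$$
Then $0\le\phi(v)\le Y:=(\ell4^\ell+1)Q^\ell=n^{1+o(1)}$. Moreover,
$$\phi(v^1)+\dots+\phi(v^D)=D\phi(v)\quad\Longleftrightarrow\quad v^1=\dots=v^D=v. \tag{6}$$
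To see the forward direction, note that no carries occur in the lowest $\ell$ base-$Q$ digits. So the equation gives $\sum_iv^i=Dv$ and $\sum_i\|v^i\|_2^2=D\|v\|_2^2$. Together these give $\sum_i\|v^i-v\|_2^2=0$.

**Step 4: lists and targets.** Let $d=\binom kh+k$ and $B=2dhrDY+1=n^{1+o(1)}$. We use two kinds of list.

- For each set $S$ of $h$ chosen slots, taken in the fixed order, list the numbers $P_S(\phi(v^1),\dots,\phi(v^h);B)$. Here $(v^1,\dots,v^h)$ ranges over all orderings of all edges.
- For each chosen slot $c$, list the numbers $P_{(c)}(D(Y-\phi(v));B)$ for all vertices $v$.

The total size is $O(n^h)$. Every entry is positive and at most $2hDY\,B^{m'}\le U:=B^{m'+1}$. By (5), $U\le n^{(1+\zeta)k/\sigma}$ for large $n$.

Let $\mathcal T$ consist of all vectors $(\tau_j)_{j\in J}$ for which the base-$B$ digits of $\tau_j$ are as follows:

- digit $z$ equals $jDY$ if $(j,z)$ is a chosen slot;
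- digit $z$ is arbitrary if $z\in R^+$;
- all other digits are zero.

By (5), $|\mathcal T|=B^{|J||R^+|}\le n^{\zeta k}$ for large $n$. The lists and targets can be written down within the stated time.

**Step 5: correctness.** Consider a selection, and for each selected number fix a tuple of vertices that produces it. The list of $S$ then assigns a vertex $v_{S,c}$ to each $c\in S$, and the list of $c$ supplies a vertex $v_c$. Split each power sum $\sum_fu_f^j$ into its noise and its signal.

The noise has the form $\sum_{z\in R}\xi_zB^z$, with nonnegative integers $\xi_z$ satisfying
$$\sum_z\xi_z\le d(2hDY)^r<B^r .$$
Let $z_0\notin R^+$. Every $z\in R$ has either $z>z_0$ or $z\le z_0-r-1$. Terms of the first kind are multiples of $B^{z_0+1}$, and terms of the second kind sum to less than $B^{z_0}$. So the digits of the noise vanish outside $R^+$.

The signal in the $j$-th power sum occurs only at positions $z$ for which $c=(j,z)$ is a chosen slot. These positions lie outside $R^+$. The coefficient of $B^z$ there is
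$$j\Big(\sum_{S\ni c}\phi(v_{S,c})+D\big(Y-\phi(v_c)\big)\Big),$$
which lies between $0$ and $2rDY<B$. Adding signal and noise therefore creates no carries, and this coefficient is digit $z$ of the power sum. Each chosen slot belongs to exactly $D$ sets $S$. By (6), the digit equals $jDY$ if and only if $v_{S,c}=v_c$ for all $S\ni c$.

Thus the vector of power sums lies in $\mathcal T$ exactly when all lists agree on the vertex at every chosen slot. In that case any $h$ of the $k$ vertices $v_c$ form an edge, so these vertices are distinct and form a $k$-clique. Conversely, assigning the vertices of a $k$-clique to the chosen slots gives a selection on which all lists agree. ∎
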